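# An exact separation principle for noisy expert advice against adaptive adversaries

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner who sees the experts' losses through a noisy channel must both estimate the losses and act on the estimates. We show that these tasks separate exactly in the leading term of the minimax regret. The number of experts is fixed, losses range over $[0,1]$, and regret is measured in expectation against each fixed expert. Over a horizon of $n$ rounds, the adversary may inspect past channel outputs once every $o(n)$ rounds. The channel is memoryless and satisfies a domination condition, which covers all finite output alphabets, independent log-concave noise, and nondegenerate Gaussian noise with arbitrary correlations across experts.

We prove that the minimax regret divided by $\sqrt n$ has a limit. The limit is finite exactly when loss differences admit an unbiased estimator with bounded variance. It then equals the value of a noiseless Gaussian control problem, which depends on the channel only through the cost of unbiased estimation from one output. Against oblivious adversaries the same criterion decides whether $O(\sqrt n)$ regret is possible, but the constant can be strictly smaller.

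## 1 Introduction

Prediction with expert advice is one of the few online learning problems whose minimax value is understood beyond its order of growth. With $m$ experts and a long horizon $n$, the regret has order $\sqrt{n\log m}$ [CBL06]. For two experts it is asymptotic to $\sqrt{n/(2\pi)}$ [Cov65], and for any fixed $m$ the leading constant is described by a nonlinear heat equation [DK20]. These results presume that the learner sees the losses.

Bhatt and Kostina [BK25] study losses observed through a noisy channel. They bound the regret from above using the mean squared error of an unbiased estimator, and from below using a strong data-processing constant. They note that their upper bound resembles the separation principle of stochastic control, in which an optimal controller is assembled from an estimator and a full-information controller. Their bound shows that estimating first and predicting afterwards works. A separation principle must also show that nothing works better. This paper proves such a principle.

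The model has an input space $\mathcal X$, a loss map $\ell:\mathcal X\to[0,1]^m$ with $m\ge2$, and a known memoryless channel $(P_x)_{x\in\mathcal X}$. In [BK25], $\mathcal X=[0,1]^m$ and $\ell(x)=x$.

- **Learner.** In round $t$ the learner chooses $p_t(c^{t-1})$ in the probability simplex $\Delta$, suffers $\langle p_t,\ell(x_t)\rangle$, and observes only $c_t\sim P_{x_t}$.
- **Adversary with period $b$.** At times $0,b,2b,\dots$ the adversary sees the outputs so far and fixes the next $b$ inputs, possibly at random.

We study the minimax pseudo-regret

$$
\mathrm{Reg}_{n,b}=\inf_p\ \max_{j\in[m]}\ \sup_{\text{adversary}}\ \mathsf E\sum_{t=1}^n\big(\langle p_t,\ell(x_t)\rangle-\ell_j(x_t)\big).\tag{1}
$$

The case $b=1$ is fully adaptive. The case $b=n$ is oblivious and gives the regret of [BK25]. For every $b$, $\mathrm{Reg}_{n,n}\le \mathrm{Reg}_{n,b}\le \mathrm{Reg}_{n,1}$.

Only differences between losses affect (1). Let $z(x)$ be the orthogonal projection of $\ell(x)$ onto $\mathbb H=\{y\in\mathbb R^m:\sum_jy_j=0\}$. We make two assumptions throughout.

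- **(A1) Balance.** The origin lies in the relative interior of the convex hull of $z(\mathcal X)$.
- **(A2) Domination.** There are inputs $x^{(1)},\dots,x^{(k)}$ and a constant $C_0$ such that $P_x\le C_0\lambda$ for all $x$, where $\lambda=\frac1k\sum_iP_{x^{(i)}}$.

Assumption (A1) is automatic when the losses range over $[0,1]^m$. Assumption (A2) holds whenever the input or output alphabet is finite. On $[0,1]^m$ it also holds for additive Gaussian noise with any nonsingular covariance, and for independent additive noise with a bounded unimodal density, including every log-concave density (Appendix F).

## 2 Main results

For every problem satisfying (A1) and (A2), we define a constant $w\in[0,\infty]$ and prove that

$$
\lim_{n\to\infty}\frac{\mathrm{Reg}_{n,b}}{\sqrt n}=w\qquad\text{whenever } b=o(n).\tag{2}
$$

The noise may be dependent across experts, and it need not be additive or symmetric. For fixed $m$ and $b=o(n)$, the formula has the following consequences.

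- **Two experts.** The regret is asymptotic to $\sqrt{vn/(2\pi)}$ when $0<v<\infty$. Here $v$ is the least worst-case variance of an unbiased estimator of $\ell_1-\ell_2$, the worst case being over input laws under which the experts tie.
- **Gaussian noise.** Noise with covariance $\Sigma\succ0$ adds the term $\frac12\operatorname{tr}(\Sigma\nabla^2u)$ to the noiseless heat equation. With two experts and independent noise of variance $\sigma^2$,
$$\mathrm{Reg}_{n,b}\sim\sqrt{(1+2\sigma^2)\,n/(2\pi)}.$$
- **Uniform noise.** With two experts and independent noise uniform on $[-\sigma,\sigma]$, where $\sigma\ge\frac12$,
$$\mathrm{Reg}_{n,b}\sim\sqrt{\frac{4\sigma^2}{4\sigma-1}\cdot\frac n{2\pi}}.$$
- **Noisy labels.** Suppose the experts predict a bit that is observed through a symmetric channel with strong data-processing constant $\eta>0$. For every $m$, the noise multiplies the leading constant by exactly $\eta^{-1/2}$.

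The identity (2) follows from two theorems.

**Theorem 1 (informal).** *Under (A1) and (A2), a forecaster that is fed optimal unbiased estimates achieves regret at most $(w+o(1))\sqrt n$ against fully adaptive adversaries.*

**Theorem 2 (informal).** *Under (A1) and (A2), no strategy achieves a smaller constant against adversaries with period $o(n)$.*

Theorem 2 applies to all strategies, including those that use biased estimates or process many outputs jointly. The number of times the adversary looks at the outputs may tend to infinity arbitrarily slowly. Theorem 3 treats the adversary that never looks, and shows that (2) can then fail.

## 3 Related work

Weissman and Merhav [WM01] and Resler and Mansour [RM19] use unbiased loss estimates for prediction under noise. The closest work is [BK25], whose bounds agree up to constants for Gaussian, uniform and Laplace noise. General channels fall under partial monitoring. There, exploration by optimization [LS20, LG21, FRSS22] selects an estimator by a minimax problem in each round, an idea that our strategy also uses. Bayraktar, Ekren and Zhang [BEZ23] derive partial-monitoring bounds from equations on a space of measures. Zhang and Ramdas [ZR26] give guarantees based on the central limit theorem that extend to unbiased noisy feedback. To our knowledge, the leading minimax constant has not been identified for general noisy channels with a fixed number of experts.

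Without noise, exact asymptotics are studied in [Cov65, ABG17, BEZ20, DK20, CD26]. We use the potential method of that literature [KKW20], together with the smoothing argument familiar from nonlinear central limit theorems [Pen19, Kry20].

The estimators in Appendix A are Barankin's locally best unbiased estimators [Bar49]. Their duality with indistinguishable inputs is related to [PW19]. Our adversary is modeled on the insider of Kyle and Back [Kyl85, Bac92], who trades on private information while keeping the order flow unpredictable. De Meyer [DM10] and Gensbittel [Gen13] obtain related covariance control problems from repeated games in which the informed player's actions are observed. Here those actions pass through a channel, and the main step is to show that the channel contributes exactly Barankin's covariance.

## 4 Upper bounds

We first define $w$. An *input law* is a finitely supported probability measure $\nu$ on $\mathcal X$. We write $\mathsf E_x$ and $\mathsf E_\nu$ for expectation over one channel use, and $z(\nu)=\mathsf E_\nu z(x)$. For nonempty $S\subseteq[m]$, let $\mathcal N_S$ be the set of input laws under which every expert in $S$ has the smallest mean loss. Laws in $\mathcal N_{[m]}$, which are those with $z(\nu)=0$, are called *balanced*.

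The letters $H$ and $V$ denote symmetric matrices that annihilate the all-ones vector $\mathbf 1$. We regard them as operators on $\mathbb H$, whose identity is $I$.

**Definition 1 (estimation cost).** Let $\mathcal U$ be the set of $g\in L^2(\lambda;\mathbb H)$ with $\mathsf E_x\,g(c)=z(x)$ for all $x$. By (A2), these are exactly the unbiased estimators with bounded variance. If $\mathcal U\neq\emptyset$, define for $H\succeq0$

$$
G_S(H)=\inf_{g\in\mathcal U}\ \sup_{\nu\in\mathcal N_S}\mathsf E_\nu\langle g,Hg\rangle,
$$

and let

$$
\Gamma_S=\{V\succeq0:\operatorname{tr}(HV)\le G_S(H)\text{ for all }H\succeq0\}.
$$

Each $\Gamma_S$ is compact and convex, and $\Gamma_S\subseteq\Gamma_T$ when $T\subseteq S$.

**Definition 2 (control cost).** Let $\zeta_V\sim N(0,V)$. For $M\ge1$, set $u_M^S(y)=\max_{j\in S}y_j$ and

$$
u_{i-1}^S(y)=\max_{\emptyset\ne T\subseteq S}\ \max_{V\in\Gamma_T}\ \mathsf E\,u_i^T\big(y+\zeta_V/\sqrt M\big),\qquad i=M,\dots,1.\tag{3}
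$$

Put $w_M=u_0^{[m]}(0)$ and $w=\sup_Mw_M$. If $\mathcal U=\emptyset$, put $w=\infty$.

In (3), a controller chooses the covariances of a fully observed Gaussian walk and collects its largest surviving coordinate. It may discard experts permanently in exchange for more covariances. This option accounts for channels that are noisiest when some experts are visibly bad.

**Theorem 1.** *Assume (A1), (A2) and $\mathcal U\ne\emptyset$. Then*

$$
\mathrm{Reg}_{n,1}\le(w_n+o(1))\sqrt n\le(w+o(1))\sqrt n,\qquad w<\infty .
$$

The strategy maintains a vector of estimated regrets. It plays the gradient of a smoothed value function from (3), with a vanishing correction. Its estimator is nearly optimal for $G_T(H)$, where $H$ is the current Hessian and $T$ is the group of leading experts. Thus the predictor tells the estimator only how to weigh errors and which experts are in contention. The proof is in Appendix C.

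### 4.1 Application to canonical channel models

Call a problem *symmetric* if there are measurable involutions $x\mapsto x^*$ and $c\mapsto c^*$ such that $z(x^*)=-z(x)$, and $c^*\sim P_{x^*}$ whenever $c\sim P_x$. Symmetric additive noise has this property. For $g\in\mathcal U$, the estimator $(g(c)-g(c^*))/2$ is also unbiased. By convexity, its cost at $x$ is at most the cost of $g$ under the balanced law $(\delta_x+\delta_{x^*})/2$. Hence, for every $S$,

$$
G_S(H)=G(H):=\inf_{g\in\mathcal U}\sup_x\mathsf E_x\langle g,Hg\rangle .
$$

All the sets $\Gamma_S$ then equal one set $\Gamma$, and discarding experts is useless. Peng's central limit theorem [Pen19] states that the resulting recursion, for a compact covariance set and a Lipschitz terminal function, converges to the viscosity solution of the associated heat equation. Since $w_M\to w$ (Corollary 1), we obtain $w=u(1,0)$, where

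$$
\partial_tu=\tfrac12\max_{V\in\Gamma}\operatorname{tr}(V\nabla^2u),\qquad u(0,y)=\max_jy_j .
$$

On positive semidefinite Hessians the maximum equals $G(\nabla^2u)$, by Lemma 1. Without noise, $G$ is $G^0(H)=\max_{x\in\{0,1\}^m}\langle x,Hx\rangle$. We denote the corresponding constant by $w^0$.

**Two experts.** For any channel, $u_i^{\{j\}}(y)=y_j$. By convexity it is optimal in (3) to keep both experts and use the largest variance. Therefore $w=\sqrt{v/(2\pi)}$, with $v$ as in Section 2.

**Gaussian noise.** Let $c=x+Z$ with $Z\sim N(0,\Sigma)$ and $\Sigma$ nonsingular. The Gaussian location family on the cube is complete, so $\mathcal U$ contains only the projection of $c$ onto $\mathbb H$. Hence

$$
G(H)=G^0(H)+\operatorname{tr}(H\Sigma).
$$

For two experts with independent noise of variance $\sigma^2$, this gives $v=1+2\sigma^2$.

**Binary symmetric noise.** Let binary losses be flipped independently with probability $\rho<\frac12$. The channel matrix is invertible, so the only unbiased estimator is the projection of $(c-\rho\mathbf 1)/(1-2\rho)$. For every $m$, the constant $w$ therefore equals that of independent Gaussian noise with variance $\rho(1-\rho)/(1-2\rho)^2$.

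**Uniform noise.** Let $m=2$ and $\sigma\ge\frac12$. Put $s_j=\mathbb 1\{c_j>\sigma\}-\mathbb 1\{c_j<1-\sigma\}$ and $q=1/(2\sigma)$. Then $s_j=1$ with probability $qx_j$, and $s_j=-1$ with probability $q(1-x_j)$. The event $(s_1,s_2)\ne(0,0)$ has probability $h=q(2-q)$ for every input, and

$$
\mathsf E_x\operatorname{sign}(s_1-s_2)=h(x_1-x_2).
$$

The estimator $\operatorname{sign}(s_1-s_2)/h$ therefore gives $v\le1/h$.

Conversely, the output laws of the inputs $(1,0)$ and $(0,1)$ coincide outside that event. Let $\nu$ be uniform on these two inputs. Every unbiased estimator $g$ of $x_1-x_2$ satisfies

$$
1\le\mathsf E_\nu\big[|g|\,\mathbb 1\{(s_1,s_2)\neq(0,0)\}\big]\le(h\,\mathsf E_\nu g^2)^{1/2}.
$$

Thus $v=1/h=4\sigma^2/(4\sigma-1)$. The coordinatewise estimator of [BK25] has variance $\sigma+\frac12$ under $\nu$. For $\sigma>\frac12$, pooling the two outputs is strictly better, although the noises are independent.

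**Noisy labels.** Let $x=(f,y)\in\{\pm1\}^m\times\{\pm1\}$ and $\ell_j(x)=\mathbb 1\{f_j\ne y\}$. After each round the learner sees $f$ and the output $c'$ of a symmetric binary-input channel applied to $y$. For uniform $y$, put $\mu(c')=\mathsf E[y\mid c']$ and $\eta=\mathsf E\mu^2$, and assume $\eta>0$. For such channels, $\eta$ is the strong data-processing constant (Appendix F).

The estimator $z(f,1)\mu/\eta$ is unbiased and gives $G\le G^0/\eta$. Conversely, for fixed $f$ and uniform $y$, every unbiased $g$ has $z(f,1)=\mathsf E[\mu g]$. Cauchy–Schwarz then gives $G\ge G^0/\eta$. By scaling in (3), $w=w^0/\sqrt\eta$.

## 5 Lower bounds

**Theorem 2.** *Assume (A1) and (A2), and let $b=o(n)$. Then*

$$
\liminf_{n\to\infty}\mathrm{Reg}_{n,b}/\sqrt n\ge w.
$$

Together with Theorem 1, this gives the separation principle.

**Corollary 1.** *Under (A1) and (A2), $\mathrm{Reg}_{n,b}/\sqrt n\to w$ for every sequence $b=o(n)$. If $\mathcal U\neq\emptyset$, then also $w_M\to w$.*

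The proof of Theorem 2, in Appendix D, converts estimation error into real regret. The adversary secretly selects an expert and perturbs an input law by $O(n^{-1/2})$, steering the *estimated* losses in that expert's favor. Averaged over the secret choice, the perturbations nearly cancel, so the learner cannot exploit them. Because the estimator is unbiased, the selected expert's estimated advantage equals its true advantage in expectation. The adversary needs the outputs only to maintain this cancellation.

The next theorem describes what remains when it cannot see them. The proof is in Appendix E.

**Theorem 3 (oblivious adversaries).** *Assume (A1) and (A2).*

*(a) If $\mathcal U=\emptyset$, then $\mathrm{Reg}_{n,n}/\sqrt n\to\infty$.*

*(b) If $\mathcal U\ne\emptyset$, every limit point of $\mathrm{Reg}_{n,n}/\sqrt n$ lies between*

$$
(1-2^{-1/2})\max_{V\in\Gamma_{[m]}}\mathsf E\max_j(\zeta_V)_j\qquad\text{and}\qquad w.
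$$

*These bounds agree up to a universal factor when losses in $[0,1]^m$ pass through independent copies of one scalar channel.*

*(c) For two experts and independent Gaussian noise of variance $\sigma^2>0$, we have $\limsup_n\mathrm{Reg}_{n,n}/\sqrt n<w$.*

## 6 Discussion

Under balance and domination, and against adversaries with sublinear period, a channel affects the leading term of the pseudo-regret only through one-shot unbiased estimation. This makes the analogy proposed in [BK25] exact. In the noisy-label model, it also gives the strong data-processing constant an exact operational meaning.

Our limits are for fixed $m$ and a fixed channel, and we give no rate of convergence. We do not determine the exact oblivious constant, which Theorem 3(c) shows to be a different quantity. Infinite expert classes, and adaptive regret against the realized best expert, are also left open.

## A Efficient estimators

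Write $e_S$ for the uniform distribution on $S$, and $e_j=e_{\{j\}}$. We use Fan's minimax theorem [Fan53]: infimum and supremum can be exchanged for a convex–concave function on a product of convex sets, provided one set is compact and the function is continuous in that variable.

**Consequences of balance.** By (A1), the vectors $z(\nu)$ include a ball about the origin in the span of $z(\mathcal X)$. Hence every finite set of inputs lies in the support of a balanced law. Put

$$
\mathrm{gap}_S(\nu)=\langle e_S,z(\nu)\rangle-\min_jz_j(\nu)\in[0,1].
$$

There is a constant $\kappa$ such that, for all $\nu$ and $S$, some input law $\nu'$ satisfies

$$
\frac{\nu+a\nu'}{1+a}\in\mathcal N_S,\qquad a=\kappa\,\mathrm{gap}_S(\nu).\tag{4}
$$

Indeed, the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities [Hof52]. Apply this, within the span, to the cone $\{y:y_j\le y_i\text{ for }j\in S,\ i\in[m]\}$. At $z(\nu)$ the violation is at most $m\,\mathrm{gap}_S(\nu)$. For $\kappa$ large enough, the required correction has the form $az(\nu')$.

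**Local efficiency.** Call $g$ *$\nu$-unbiased* if $\mathsf E_\nu|g|^2<\infty$ and $\mathsf E_xg=z(x)$ on the support of $\nu$. Suppose such a $g$ exists. Project its coordinates, in $L^2$ of the output law, onto the finite-dimensional space of functions $\mathsf E_\nu[f(x)\mid c]$. This space is spanned by the likelihood ratios of the inputs in the support. The projection $g_\nu$ is therefore bounded, $\nu$-unbiased, and independent of the choice of $g$. By orthogonality,

$$
V(\nu):=\mathsf E_\nu\, g_\nu g_\nu^{\mathsf T}\preceq\mathsf E_\nu\, gg^{\mathsf T}.\tag{5}
$$

An estimator that is unbiased for a mixture is unbiased for each component. So (5) shows that $V(\nu)$ is concave in $\nu$ in the semidefinite order.

Put $\xi=g_\nu-z(\nu)$ and $W=\mathsf E_\nu\xi\xi^{\mathsf T}=V(\nu)-z(\nu)z(\nu)^{\mathsf T}$. We can write $\xi=\mathsf E_\nu[\psi(x)\mid c]$ with $\mathsf E_\nu\psi=0$. For bounded $\theta$ and large $n$,

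$$
\nu^\theta(x)=\nu(x)\big(1+\langle\theta,\psi(x)\rangle/\sqrt n\big)
$$

is an input law. Its output likelihood ratio relative to $\nu$, and its mean, are

$$
1+\langle\theta,\xi\rangle/\sqrt n\qquad\text{and}\qquad z(\nu^\theta)=\mathsf E_{\nu^\theta}g_\nu=z(\nu)+W\theta/\sqrt n.\tag{6}
$$

**Lemma 1.** *The set $\mathcal U$ is nonempty if and only if $V(\nu)$ exists for all balanced $\nu$ and is bounded over them. In that case the following hold for every $S$.*

*(a) For $H\succeq0$, $G_S(H)=\sup_{\nu\in\mathcal N_S}\operatorname{tr}(HV(\nu))=\max_{V\in\Gamma_S}\operatorname{tr}(HV)$.*

*(b) For $H\succ0$, there are $g\in\mathcal U$, $q\in\Delta$ and $\Lambda\ge0$ such that*

$$
\mathsf E_x\langle g,Hg\rangle+\Lambda\langle q-e_S,z(x)\rangle\le G_S(H)\quad\text{for all }x.\tag{7}
$$

*(c) For each $\varepsilon>0$, there is a finite subset of $\mathcal N_S$ such that every $V\in\Gamma_S$ satisfies $V\preceq V(\nu)+\varepsilon I$ for some $\nu$ in the subset.*

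*Proof.* Necessity follows from (5) and (A2). For sufficiency, (4) with $S=[m]$ makes every input law a component of a balanced law, with weight at least $1/(1+\kappa)$. Thus $V(\nu)$ exists and is bounded over all input laws.

Fix $H\succ0$. Put $A=\sup_{\nu\in\mathcal N_S}\operatorname{tr}(HV(\nu))$ and $\Lambda=\kappa A$. We first prove (7) with $A$ on the right.

Let $F$ be a finite set of inputs containing $x^{(1)},\dots,x^{(k)}$, and let $\nu_F$ be balanced with support containing $F$. Let $\mathcal U_F$ consist of the $g\in L^2(\lambda;\mathbb H)$ that are unbiased on $F$. Given $\nu$ supported in $F$, take $a$ and $\nu'$ from (4), and set

$$
\nu''=\frac{\nu+a\nu'+\varepsilon\nu_F}{1+a+\varepsilon}\in\mathcal N_S .
$$

A bounded version $g$ of $g_{\nu''}$ belongs to $\mathcal U_F$ and has $\mathsf E_\nu\langle g,Hg\rangle\le(1+a+\varepsilon)A$. If $q$ selects a best expert under $\nu$, then $\Lambda\langle q-e_S,z(\nu)\rangle=-aA$. So the infimum over $(g,q)\in\mathcal U_F\times\Delta$ of the $\nu$-average of the left side of (7) is at most $A$.

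By the minimax theorem, for each $\varepsilon>0$ there are pairs in $\mathcal U_F\times\Delta$ for which that left side is at most $A+\varepsilon$ throughout $F$. The set of these pairs is convex, and it is closed by (A2). It is bounded because $H\succ0$ and $F$ contains the $x^{(i)}$. Hence it is weakly compact. As $F$ and $\varepsilon$ vary, these sets have the finite intersection property. A common point has $g\in\mathcal U$ and satisfies the desired inequality.

For $\nu\in\mathcal N_S$ we have $\langle q-e_S,z(\nu)\rangle\ge0$, so averaging the inequality gives $G_S(H)\le A$. The reverse inequality is (5). This proves (b), and the first equality in (a) for $H\succ0$. For singular $H$, use $H+\varepsilon I$ and let $\varepsilon\to0$. The second equality holds because $V(\nu)\in\Gamma_S$ for $\nu\in\mathcal N_S$.

For (c), consider the symmetric operators lying below some $V(\nu)$ with $\nu\in\mathcal N_S$. They form a convex set that is closed downward. A functional separating a point from its closure must be positive semidefinite, so by (a) the closure contains $\Gamma_S$. The open sets $\{V:V\prec V(\nu)+\varepsilon I\}$ therefore cover the compact set $\Gamma_S$. ∎

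## B Properties of the value functions

Call $u:\mathbb R^m\to\mathbb R$ an *$S$-potential* if it is convex and nondecreasing, depends only on the coordinates in $S$, and satisfies $u(y+a\mathbf 1)=u(y)+a$. Such a function is 1-Lipschitz in the supremum norm. By induction, $u_i^S$ is an $S$-potential with $u_i^S(y)\ge\max_{j\in S}y_j$.

For $0<\delta<1$ and a standard Gaussian vector $\zeta\in\mathbb R^m$, put $\tilde u(y)=\mathsf Eu(y+\delta\zeta)$. This is a smooth $S$-potential with $u\le\tilde u\le u+\delta\sqrt m$. Its gradient is a probability vector on $S$, and its Hessian is positive semidefinite and annihilates $\mathbf 1$. Its second and third derivatives are bounded in terms of $\delta$ and $m$ only.

Let $K$ bound the operator norms of all matrices in the sets $\Gamma_S$.

**Lemma 2.** *For $\emptyset\neq T\subseteq S$ and all $M$ and $i$,*

$$
u_i^S(y)\le u_i^T(y)+e^K\phi(y),\qquad \phi(y)=\sum_{j\in S\setminus T}\ \sum_{k\in T}e^{y_j-y_k}.
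$$

*Proof.* For this proof only, set $u_i^\emptyset(y)=\min_{k\in T}y_k$. We show by backward induction that every nonempty $S'\subseteq S$ satisfies

$$
u_i^{S'}\le u_i^{S'\cap T}+e^{K(M-i)/M}\phi .
$$

For $i=M$ this follows from $a\le e^a$. For the inductive step, take a nonempty $S''\subseteq S'$ and $V\in\Gamma_{S''}$. Then $\mathsf E\phi(y+\zeta_V/\sqrt M)\le e^{K/M}\phi(y)$. It remains to check that

$$
\mathsf Eu_i^{S''\cap T}(y+\zeta_V/\sqrt M)\le u_{i-1}^{S'\cap T}(y).
$$

If $S''\cap T\neq\emptyset$, this follows from (3), since $V\in\Gamma_{S''\cap T}$. Otherwise, Jensen's inequality bounds the left side by $\min_{k\in T}y_k$, which is at most the right side. ∎

Taking $T$ to be a singleton gives $u_i^S(0)\le me^K$. In particular, $w<\infty$ when $\mathcal U\ne\emptyset$.

Given $L>0$, define the *leading group* $T$ of $y$ in $S$ as follows. Sort the coordinates in $S$ in decreasing order, and keep those before the first consecutive gap of size at least $L$. Keep all of them if there is no such gap. The coordinates in $T$ are within $mL$ of $\max_{j\in S}y_j$, and $\phi(y)\le m^2e^{-L}$.

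## C Proof of Theorem 1

Fix $\delta,\varepsilon\in(0,1)$. Use (3) with $M=n$, and let $\tilde u_t$ be the smoothing of $u_t^{[m]}$. Put $L=2\log n$, $\gamma=n^{-1/4}$, and

$$
U_t(y)=(1-\gamma)\tilde u_t(y)+\gamma L\log\sum_je^{y_j/L}.
$$

The Hessians of $\tilde u_t$ lie in a bounded set independent of $n$. So there is a finite list of positive definite matrices such that each Hessian $H$ satisfies $H\preceq H'\preceq H+\varepsilon I$ for some listed $H'$. For each listed $H'$ and each nonempty $T\subseteq[m]$, fix a triple $(g,q,\Lambda)$ from Lemma 1(b).

**The strategy.** Start at $y_0=0$. In round $t$, write $y=y_{t-1}$. Let $T$ be the leading group of $y$ in $[m]$, and let $H=\nabla^2\tilde u_t(y)$. Take the triple for $(T,H')$ and set

$$
p_t=\nabla U_t(y)+\frac{\Lambda(q-e_T)}{2\sqrt n},\qquad
y_t=y+\frac{\langle p_t,g(c_t)\rangle\mathbf 1-g(c_t)}{\sqrt n}.
$$

For $j\in T$ we have $\partial_jU_t(y)\ge\gamma e^{-m}/m$, so $p_t\in\Delta$ for large $n$. By unbiasedness, the expected regret against expert $j$ is $\sqrt n\,\mathsf Ey_{n,j}$. This is at most $\sqrt n\,\mathsf EU_n(y_n)$.

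**One step of the control problem.** For $V\in\Gamma_T$, we apply (3), Lemma 2 and Taylor's theorem in turn:

$$
\begin{aligned}
\tilde u_{t-1}(y)&\ge\mathsf Eu_t^T(y+\delta\zeta+\zeta_V/\sqrt n)\\
&\ge\mathsf E\tilde u_t(y+\zeta_V/\sqrt n)-O(n^{-2})\\
&\ge\tilde u_t(y)+\frac{\operatorname{tr}(HV)}{2n}-O(n^{-3/2}).
\end{aligned}
$$

Maximizing over $V$ with Lemma 1(a), and using $\gamma\to0$, gives

$$
U_{t-1}(y)\ge U_t(y)+\frac{G_T(H)}{2n}-o(1/n).\tag{8}
$$

**One step of the noisy game.** We have $U_t(y_t)=U_t(y-g/\sqrt n)+\langle p_t,g\rangle/\sqrt n$ and $\nabla^2U_t(y)=H+O(\gamma)$. The second-order Taylor remainder is

$$
O\big(n^{-1}\min\{|g|^2,|g|^3/\sqrt n\}\big).
$$

By (A2) and dominated convergence, its expectation is $o(1/n)$, uniformly over inputs and over the finite list of estimators. Conditionally on the past and on $x_t=x$, it follows that

$$
\begin{aligned}
\mathsf E_xU_t(y_t)&\le U_t(y)+\frac{\Lambda\langle q-e_T,z(x)\rangle+\mathsf E_x\langle g,H'g\rangle}{2n}+o(1/n)\\
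&\le U_t(y)+\frac{G_T(H)+mK\varepsilon}{2n}+o(1/n).
\end{aligned}\tag{9}
$$

The last line uses (7) and Lemma 1(a). All errors in (8) and (9) are uniform in $t$, $y$ and $x$. Summing over rounds,

$$
\mathsf EU_n(y_n)\le U_0(0)+mK\varepsilon+o(1)\le w_n+\delta\sqrt m+mK\varepsilon+o(1).
$$

Since $\delta$ and $\varepsilon$ are arbitrary, the theorem follows. ∎

## D Proof of Theorem 2

If $\mathcal U=\emptyset$, the claim follows from Theorem 3(a), whose proof does not use this appendix. Assume $\mathcal U\ne\emptyset$.

Fix a strategy, and a finite input set $F$ that supports a balanced law. For $t$ a multiple of $b$, let $\sqrt n\,r_{t,j}(c^t)$ be the largest conditional expected regret against expert $j$ in rounds $t+1,\dots,n$. The maximum is over adversaries with period $b$ and inputs in $F$. Backward induction with finite maxima shows that $r_t$ is measurable. Playing the balanced law shows that $r_t\ge0$.

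The next lemma says that these vectors obey one step of (3), whatever the strategy is.

**Lemma 3.** *Fix $\nu\in\mathcal N_S$ supported in $F$, an $S$-potential $u$, and constants $a,B,\tau$. Let $b=o(n)$. Let $t$ and $N$ be multiples of $b$, with $t+N\le n$ and $N/n\to\tau>0$. Suppose that $u(-r_{t+N})\le a$ on every history. Then, on every history with $\max_{j\in S}r_{t,j}\le B$,*

$$
\mathsf E\,u\big(-r_t+\sqrt\tau\,\zeta_{V(\nu)}\big)\le a+o(1).
$$

*The expectation is over the Gaussian vector. The error is uniform over strategies, $t$ and histories.*

*Proof.* Fix the history, and write $y=-r_t$ and $r'=r_{t+N}$. Fix $\delta,\varepsilon\in(0,1)$. Constants in $O(\cdot)$ may depend on them.

All expectations below use the reference law under which the next $N$ inputs are i.i.d. with law $\nu$. Let $\xi_s=\xi(c_{t+s})$ be the centered estimates from Appendix A. They are bounded and i.i.d., with mean zero and covariance $W$. Define

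$$
X_s=-\frac1{\sqrt n}\sum_{k\le s}\xi_k,\qquad \chi=\nabla\tilde u(y+X_N).
$$

*Step 1: target weights.* Put

$$
f_s(v)=(1-\varepsilon)\,\mathsf E\nabla\tilde u(y+v+X_N-X_s)+\varepsilon e_S,\qquad \Pi_s=f_s(X_s).
$$

Then $\Pi_s$ is a martingale of probability vectors on $S$. Its entries on $S$ are at least $\varepsilon/m$, and $\Pi_N=(1-\varepsilon)\chi+\varepsilon e_S$. For $j\in S$, set $\theta^*_{s,j}=-\nabla\log f_{s,j}(X_s)$. These vectors are bounded. Since $\sum_jf_{s,j}\equiv1$,

$$
\sum_{j\in S}\Pi_{s,j}\theta^*_{s,j}=0.\tag{10}
$$

The first two derivatives of $f_s$ are bounded, and $f_{s-1}(v)=\mathsf Ef_s(v-\xi_s/\sqrt n)$. Taylor's theorem therefore gives

$$
\Pi_{s,j}-\Pi_{s-1,j}=\Pi_{s-1,j}\langle\theta^*_{s-1,j},\xi_s\rangle/\sqrt n+O(1/n).\tag{11}
$$

*Step 2: the adversaries.* Put $\theta_{s,j}=\theta^*_{s',j}$, where $s'=b\lfloor(s-1)/b\rfloor$ is the most recent inspection time. Adversary $j$ draws its input in round $t+s$ from $\nu^{\theta_{s,j}}$, using fresh randomness. For large $n$, this is a valid adversary with period $b$. Define, with zero entries outside $S$,

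$$
\pi_{s,j}=\Pi_{0,j}\prod_{k\le s}\big(1+\langle\theta_{k,j},\xi_k\rangle/\sqrt n\big).
$$

By (6), the product is the likelihood ratio of the outputs under adversary $j$. In particular, $\pi_s$ is a nonnegative martingale.

We claim that $\pi_s$ stays close to $\Pi_s$. Both $f_s(X_s)$ and $\nabla f_s(X_s)$ are bounded martingales with increments $O(n^{-1/2})$, and $\theta^*_{s,j}$ is a Lipschitz function of them. Hence

$$
\mathsf E|\theta_{s,j}-\theta^*_{s-1,j}|^2=O(b/n).\tag{12}
$$

By (11), the martingale $d_s=\pi_{s,j}-\Pi_{s,j}$ has increments

$$
n^{-1/2}\big\langle d_{s-1}\theta_{s,j}+\Pi_{s-1,j}(\theta_{s,j}-\theta^*_{s-1,j}),\ \xi_s\big\rangle+O(1/n).
$$

Thus $\mathsf Ed_s^2\le(1+O(1/n))\mathsf Ed_{s-1}^2+O(b/n^2)$. Since $d_0=0$,

$$
\max_{s\le N}\mathsf E|\pi_s-\Pi_s|^2=O(b/n).\tag{13}
$$

*Step 3: their regret.* The value $r_{t,j}$ is at least the normalized regret obtained by following adversary $j$ for $N$ rounds and then continuing optimally. By (6), the conditional expected regret in round $t+s$ is

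$$
\langle p_{t+s}-e_j,\ z(\nu)+W\theta_{s,j}/\sqrt n\rangle .
$$

The contribution of $z(\nu)$ is nonnegative because $j\in S$. Multiply by $\Pi_{0,j}$, pass to the reference law, and sum over $j$:

$$
\begin{aligned}
\langle\Pi_0,r_t\rangle\ge{}&\frac1n\sum_{s=1}^N\mathsf E\Big\langle Wp_{t+s},\sum_{j\in S}\pi_{s-1,j}\theta_{s,j}\Big\rangle\\
&-\frac1n\sum_{s=1}^N\sum_{j\in S}\mathsf E\big[\pi_{s-1,j}(W\theta_{s,j})_j\big]+\mathsf E\langle\pi_N,r'\rangle .
\end{aligned}
$$

The first term is $O(\sqrt{b/n})$ by (10), (12) and (13). The second term, including its sign, equals $\mathsf E\langle\pi_N,X_N\rangle$ by orthogonality of martingale increments. Consequently,

$$
\langle\Pi_0,r_t\rangle\ge\mathsf E\langle\pi_N,X_N\rangle+\mathsf E\langle\pi_N,r'\rangle-o(1).\tag{14}
$$

*Step 4: convexity.* We have $\tilde u(-r')\le a+\delta\sqrt m$. The tangent inequality for $\tilde u$ at $y+X_N$ gives

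$$
\langle\chi,r'\rangle\ge h:=\tilde u(y+X_N)-\langle\chi,y+X_N\rangle-a-\delta\sqrt m .
$$

Only coordinates in $S$ enter $h$, and $|y_j|\le B$ there. So $h$ is bounded in $L^2$, independently of $n$, $\delta$ and $\varepsilon$.

By (13), the event $\mathcal E$ that $\pi_N\ge(1-\varepsilon)\chi$ coordinatewise has probability $1-o(1)$. Since $\pi_N$ and $r'$ are nonnegative,

$$
\mathsf E\langle\pi_N,r'\rangle\ge(1-\varepsilon)\mathsf E[h\mathbb 1_{\mathcal E}]\ge\mathsf Eh-C\varepsilon-o(1).
$$

Here and below, $C$ is independent of $\delta$ and $\varepsilon$. By (13) and $\Pi_0=\mathsf E\Pi_N$, we also have

$$
\mathsf E\langle\pi_N,X_N\rangle\ge\mathsf E\langle\chi,X_N\rangle-C\varepsilon-o(1),\qquad
\langle\Pi_0,r_t\rangle\le-\mathsf E\langle\chi,y\rangle+C\varepsilon .
$$

Substituting these three estimates into (14) yields

$$
\mathsf Eu(y+X_N)\le\mathsf E\tilde u(y+X_N)\le a+\delta\sqrt m+3C\varepsilon+o(1).
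$$

The central limit theorem and bounded second moments give $X_N\to\sqrt\tau\zeta_W$ in the 1-Wasserstein distance. We may therefore replace $X_N$ by this limit, uniformly in $y$. Finally, $\zeta_{V(\nu)}$ is distributed as $\zeta_W$ plus an independent centered Gaussian multiple of $z(\nu)$. The vector $z(\nu)$ is constant on $S$, so this addition does not change the expectation of $u$. Since $\delta$ and $\varepsilon$ are arbitrary, the lemma follows. ∎

**Completion of the proof.** Fix $M$ and $\varepsilon>0$, and choose $L>0$ with $m^2e^{K-L}\le\varepsilon$. Apply Lemma 1(c) with tolerance $\varepsilon^2/m$ to every $S$, and let $F$ contain the supports of all the resulting laws. Put $N=b\lfloor n/(Mb)\rfloor$, so that $N/n\to1/M$.

We claim that for large $n$, for every strategy, history and $S$,

$$
u_i^S(-r_{iN})\le3(M-i)\varepsilon,\qquad i=0,\dots,M.\tag{15}
$$

For $i=M$ this follows from $r_{MN}\ge0$. Assume it for $i$, and write $r=r_{(i-1)N}$. If $\min_{j\in S}r_j\ge me^K$, then $u_{i-1}^S(-r)\le0$ and there is nothing to prove.

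Otherwise, let $T$ be the leading group of $-r$ in $S$. On $T$ we have $r_j\le B:=me^K+mL$, and Lemma 2 gives

$$
u^S_{i-1}(-r)\le u^T_{i-1}(-r)+\varepsilon .
$$

Let $T'\subseteq T$ and $V\in\Gamma_{T'}$ attain the maximum defining $u^T_{i-1}(-r)$. Choose $\nu\in\mathcal N_{T'}$ from the finite family with $V\preceq V(\nu)+(\varepsilon^2/m)I$. Convexity and the Lipschitz property give

$$
u^T_{i-1}(-r)\le\mathsf Eu_i^{T'}\big(-r+\zeta_{V(\nu)}/\sqrt M\big)+\varepsilon .
$$

By Lemma 3, the expectation is at most $3(M-i)\varepsilon+\varepsilon$ for large $n$. Only finitely many triples $(i,T',\nu)$ occur, so this proves (15).

Taking $i=0$ and $S=[m]$,

$$
w_M=u_0^{[m]}(0)\le u_0^{[m]}(-r_0)+\max_jr_{0,j}\le3M\varepsilon+\max_jr_{0,j}.
$$

The strategy's regret is at least $\sqrt n\max_jr_{0,j}$. Let $n\to\infty$, then $\varepsilon\to0$, and take the supremum over $M$. ∎

## E Proof of Theorem 3

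**Parts (a) and (b).** Suppose a balanced law $\nu$ has no $\nu$-unbiased estimator. By linear algebra, there are coefficients $a_x$ on its support with $\sum_xa_xP_x=0$ and $\sum_xa_xz(x)\ne0$. The coefficients sum to zero. For small $\varepsilon>0$, the input laws $\nu\pm\varepsilon a$ have identical output laws and opposite nonzero means in $\mathbb H$. Every strategy has linear regret under one of them.

Now suppose that $\nu$ is balanced and $V=V(\nu)$ exists. We show that

$$
\liminf_n\mathrm{Reg}_{n,n}/\sqrt n\ge(1-2^{-1/2})\,\mathsf E\max_j(\zeta_V)_j.\tag{16}
$$

Take nearly optimal strategies along a subsequence attaining the lower limit, and put $\bar p=\frac1n\sum_tp_t$. Under i.i.d. inputs from $\nu$, pass to a further subsequence on which $(n^{-1/2}\sum_t\xi_t,\bar p)$ converges in law to $(Y,p)$. Then $Y\sim N(0,V)$. Write $q(Y)=\mathsf E[p\mid Y]$.

For fixed $\theta$, the $n$-fold likelihood ratios from (6) are bounded in $L^2$. They converge jointly with the pair above to $\exp(\langle\theta,Y\rangle-\langle\theta,V\theta\rangle/2)$. Under i.i.d. inputs from $\nu^\theta$, the mean of $\bar p$ therefore tends to $\mathsf Eq(Y+V\theta)$. By (6), the left side of (16) is at least

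$$
\langle\mathsf Eq(Y+V\theta),V\theta\rangle-\min_j(V\theta)_j .
$$

Average over $\theta$ so that $Y'=V\theta$ is an independent copy of $Y$. Since $\mathsf E[Y'\mid Y+Y']=(Y+Y')/2$, the first term averages to at least $-2^{-1/2}\mathsf E\max_jY_j$. The second averages to $\mathsf E\max_jY_j$. This proves (16).

If $\mathcal U=\emptyset$, Lemma 1 shows that either the linear case occurs or $V(\nu)$ is unbounded over balanced laws. In the latter case the right side of (16) is unbounded, since $\max_jy_j$ dominates a multiple of $|y|$ on $\mathbb H$. This proves (a). The bounds in (b) follow from (16), Lemma 1(c) and Theorem 1.

For independent copies of a scalar channel, fixing the other inputs and averaging out their outputs turns an element of $\mathcal U$ into an unbiased estimator of one loss. Let $v_*$ be the supremum, over scalar input laws, of the variance of the efficient estimator of that loss. Then $\frac14\le v_*<\infty$. Product laws with equal marginals are balanced and give $V(\nu)$ arbitrarily close to $v_*I$. So the lower bound in (b) is at least a universal constant times $\sqrt{v_*\log m}$.

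For any joint input law, estimate each loss efficiently for its own marginal. Each estimate has second moment at most $2v_*$ about $\frac12$, so each difference has second moment at most $8v_*$. By (5) and Lemma 1(a), every $V\in\Gamma_S$ then has $\operatorname{Var}((\zeta_V)_j-(\zeta_V)_1)\le8v_*$. Jensen's inequality and induction in (3) give, for $\alpha>0$,

$$
u_i^S(y)\le y_1+\alpha^{-1}\log\sum_je^{\alpha(y_j-y_1)}+4\alpha v_*(M-i)/M .
$$

Optimizing $\alpha$ gives $w\le4\sqrt{v_*\log m}$.

**Part (c).** Put $v=1+2\sigma^2$, so that $2w=\sqrt{2v/\pi}$. Suppose that $\mathrm{Reg}_{n,n}/\sqrt n\to w$ along a subsequence. Strategies form a weak-* compact convex set, on which the regret for a fixed loss sequence is affine and continuous. The minimax theorem gives priors on loss sequences with Bayes regret $(w+o(1))\sqrt n$.

Under these priors, let $\iota\in\{\pm1\}$ be the sign of $\sum_t(\ell_{t1}-\ell_{t2})$, and define

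$$
\mu_t=\mathsf E[\iota\mid c^t],\quad
\beta_t=\frac{\mathsf E[\ell_{t1}-\ell_{t2}\mid c^{t-1}]}{\sqrt n},\quad
X_t=\sum_{s\le t}\frac{c_{s1}-c_{s2}}{\sqrt n},\quad
Q_t=X_t-\sum_{s\le t}\beta_s .
$$

Since $\iota$ is independent of the noise, the Bayes regret is $\frac{\sqrt n}2\mathsf E[\iota X_n-\sum_t|\beta_t|]$. Thus

$$
\mathsf E[\iota Q_n]-D_n=2w+o(1),\qquad D_n:=\mathsf E\sum_t(|\beta_t|-\mu_{t-1}\beta_t)\ge0.\tag{17}
$$

The martingale $Q$ has conditional increment variances at most $v/n$, and conditional third absolute moments $O(n^{-3/2})$. Let $\varphi(a,h)=\mathsf E|a+\sqrt{vh}\,\zeta|$, with $\zeta$ standard normal. This function is convex in $a$ and solves $\partial_h\varphi=\frac v2\partial_a^2\varphi$. By Taylor's theorem, $\varphi(Q_t,\delta+1-t/n)$ is a supermartingale up to errors $O_\delta(n^{-3/2})$ per step. Since $\delta>0$ is arbitrary, uniformly over stopping times $\tau\le n$ we have

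$$
\mathsf E\varphi(Q_\tau,1-\tau/n)\le2w+o(1).\tag{18}
$$

Taking $\tau=n$ and using (17) gives $D_n\to0$. Choose $\alpha_n\to0$ with $D_n/\alpha_n\to0$. Let $\tau$ be the first time at which $|\mu_t|\ge1-\alpha_n$, or $n$ if there is none. Then

$$
\mathsf E\sum_{t\le\tau}|\beta_t|\le D_n/\alpha_n\to0,
$$

and by Cauchy–Schwarz,

$$
|\mathsf E\,\iota(Q_n-Q_\tau)|=|\mathsf E(\iota-\mu_\tau)(Q_n-Q_\tau)|\le\sqrt{2\alpha_nv}\to0.
$$

Combining the last bound with (17) and (18),

$$
\mathsf E\big[\varphi(Q_\tau,1-\tau/n)-|Q_\tau|\big]+\mathsf E\big[|Q_\tau|-\iota Q_\tau\big]\to0 .
$$

Both integrands are nonnegative. The variable $Q_\tau$ is bounded in $L^2$, and $\varphi(a,h)-|a|$ is continuous and positive for $h>0$. So $\tau/n\to1$ in probability, and the negative part of $\iota Q_\tau$ tends to zero in probability.

Choose deterministic times $t_n$ with $t_n/n\to1$ and $\mathbb P(\tau<t_n)\to0$. The bound on $\sum_{t\le\tau}|\beta_t|$ and Doob's inequality give $X_{t_n}-Q_\tau\to0$ in probability. Hence $\iota X_{t_n}$ is tight, and its negative part tends to zero in probability.

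However, $\iota X_{t_n}$ is a function of the losses plus an independent $N(0,2\sigma^2t_n/n)$ variable. That function must also be tight, so $\mathbb P(\iota X_{t_n}<-1)$ stays bounded away from zero. This is a contradiction. ∎

## F Facts about the canonical channels

**Domination.** For a finite input alphabet, use all inputs in (A2). For a finite output alphabet, choose for each reachable symbol one input that gives it positive probability.

For Gaussian noise, the density at $c$ is a factor independent of $x$ times

$$
\exp\big(\langle c,\Sigma^{-1}x\rangle-\tfrac12\langle x,\Sigma^{-1}x\rangle\big).
$$

The quadratic term is bounded on the cube, and the linear term is maximized at a vertex. So the vertices suffice.

Let $f$ be a bounded unimodal density, shifted so that its mode is zero. For $c\notin[0,1]$ and $x\in[0,1]$, monotonicity gives $f(c-x)\le f(c)+f(c-1)$. Also, $f$ is bounded away from zero on an open interval with one endpoint at zero. For a sufficiently fine grid $\{x^{(i)}\}\subset[0,1]$ containing $0$ and $1$, the sum $\sum_if(c-x^{(i)})$ is therefore bounded away from zero on $(0,1)$. This proves (A2) in one dimension. The product grid handles independent coordinates.

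**The strong data-processing constant.** For a binary-input channel with output densities $f_+$ and $f_-$, this constant is

$$
\sup_{0<\beta<1}\beta(1-\beta)\int\frac{(f_+-f_-)^2}{\beta f_++(1-\beta)f_-}
=\sup_{0<\beta<1}\Big(1-\int\frac{f_+f_-}{\beta f_++(1-\beta)f_-}\Big),
$$

where the first expression is from [PW17]. The function in parentheses is concave in $\beta$. For a symmetric channel it is invariant under $\beta\mapsto1-\beta$, so its maximum is at $\beta=\frac12$. Its value there is $\mathsf E\mu^2$, as used in Section 4.1.
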